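\documentclass[letterpaper,11pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{claim}{Claim}

\newcommand{\E}{\mathbb{E}}
\newcommand{\sub}{\subseteq}
\newcommand{\sm}{\setminus}
\newcommand{\gl}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\M}{\mathcal{M}}

\title{How Many Independent Events Can Occur?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $Z$ be the largest number of mutually independent events that occur among arbitrary events $A_1,\ldots,A_k$. Baron and Kahn noted that $Z$ obeys a Chernoff bound, by a lemma of Janson, but need not be stochastically dominated by the corresponding sum of independent Bernoullis. We measure the gap. Given $\gl=\sum\Pr(A_i)$ and an integer $r\ge\gl$, the supremum of $\Pr(Z\ge r)$ is exactly $\prod_{\gl<j\le r}\gl/j$. If instead all the events have one fixed probability $p$ and $k\to\infty$, then for fixed $t\geq 0$ the worst-case probability that $Z$ exceeds $kp$ by $t$ binomial standard deviations is $e^{-t^2/2}/(1+t\sqrt p)$, up to absolute constants. In this limit, domination holds up to an additive $o(1)$ if and only if $p>1/2$.
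\end{abstract}

\section{Introduction}

This note determines how far a standard upper tail bound for arbitrary events can be pushed toward stochastic domination.

We first fix terminology. Let $A_1,\ldots,A_k$ be events in any probability space, and put $\gl=\sum\Pr(A_i)$. Call $I\sub[k]=\{1,\ldots,k\}$ \emph{independent} if the events $A_i$, $i\in I$, are mutually independent, and let
\[
Z=\max\{|I| : I \text{ is independent and } \textstyle\bigcap_{i\in I}A_i \text{ occurs}\}.
\]
Let $Y$ be a sum of independent Bernoullis with means $\Pr(A_1),\ldots,\Pr(A_k)$. We write $Z\preccurlyeq Y$ if $\Pr(Z\ge r)\le\Pr(Y\ge r)$ for every $r$, and $(x)_j=x(x-1)\cdots(x-j+1)$.

When $Z=h$, at least $\binom hj$ independent $j$-sets occur. Hence
\begin{equation}\label{fact}
\E (Z)_j\le j!\sum_{|J|=j}\ \prod_{i\in J}\Pr(A_i)\le\gl^j \qquad (j\ge1).
\end{equation}
This count gives the disjointness lemma of Erd\H{o}s and Tetali \cite{ET}, namely $\Pr(Z\ge r)\le\gl^r/r!$. It also gives the following lemma of Janson (\cite[Lemma 2]{Janson}, \cite[Lemma 2.46]{JLR}; the form here is \cite[Lemma 2]{BaK}). With $\varphi(x)=(1+x)\log(1+x)-x$ and $u\ge0$,
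\begin{equation}\label{JUB}
\Pr(Z\ge\gl+u)\le\exp[-\gl\varphi(u/\gl)]\le\exp[-u^2/(2(\gl+u/3))].
\end{equation}

For increasing events under a product measure on $\{0,1\}^n$, the extension of the BK inequality by Baron and Kahn \cite{BaK} upgrades \eqref{JUB} to $Z\preccurlyeq Y$. Their Remark (iv) points out that this fails for general events, with an example in which the two tails have ratio $4/3$. One might still hope for domination up to a constant factor. In fact, given only $\gl$, nothing beyond \eqref{fact} can be said about the law of $Z$.

\begin{thm}\label{Texact}
Fix $\gl>0$, and consider all finite families of events with $\sum\Pr(A_i)=\gl$.
\begin{itemize}
\item[(a)] The law of a nonnegative integer random variable $\xi$ is a limit in total variation of laws of $Z$ if and only if $\E(\xi)_j\le\gl^j$ for all $j\ge1$.
\item[(b)] For every integer $r\ge\gl$,
\begin{equation}\label{sup}
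\sup\Pr(Z\ge r)=\prod_{\gl<j\le r}\frac{\gl}{j}.
\end{equation}
\end{itemize}
\end{thm}

\medskip\noindent\textbf{\emph{Remarks.}}
\begin{itemize}
\item[(i)] The product in \eqref{sup} equals $\Pr(\mathrm{Po}(\gl)=r)/\Pr(\mathrm{Po}(\gl)=\lfloor\gl\rfloor)$. By Stirling's formula, as $\gl\to\infty$ and uniformly in $r=\gl+u\ge\gl$, this is
\[
(1+o(1))\sqrt{\gl/r}\,\exp[-\gl\varphi(u/\gl)].
\]
So the first bound in \eqref{JUB} is asymptotically attained when $u=o(\gl)$, and is within a constant factor of the truth when $u=O(\gl)$. For $\gl\le1$, \eqref{sup} says that the Erd\H{o}s--Tetali bound is exactly the supremum.

\item[(ii)] The examples consist of equally likely events, and $k$ may be taken arbitrarily large, so that $Y$ is nearly Poisson. For large integer $\gl$ and $r=2\gl$, the ratio $\Pr(Z\ge r)/\Pr(Y\ge r)$ can therefore be of order $\sqrt\gl$. No constant factor rescues domination.

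\item[(iii)] The examples need not be huge: $\lceil r^2/\eps\rceil\lceil2\gl/\eps\rceil$ events suffice to come within a factor $1-\eps$ of \eqref{sup}.
\end{itemize}

\bigskip
These examples use rare events, and it turns out that they must. Fix $p\in(0,1)$ and $t\in\mathbb R$, put $q=1-p$, and define
\[
M(p,t)=\limsup_{k\to\infty}\ \sup\ \Pr\big(Z\ge kp+t\sqrt{kpq}\big),
\]
where the supremum is over all families of $k$ events, each of probability $p$. Let $\Psi(t)$ be the probability that a standard normal is at least $t$. Independent events give $M(p,t)\ge\Psi(t)$. The first inequality in \eqref{fact} gives $\E e^{\theta Z}\le\E e^{\theta Y}$ for $\theta\ge0$, and so $M(p,t)\le e^{-t^2/2}$ for $t\ge0$. These bounds differ by a factor of order $1+t$. The next theorem locates $M$ between them.

\begin{thm}\label{Torder}
There are absolute constants $c,C>0$ such that, for all $p\in(0,1)$ and $t\ge0$,
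\[
\frac{c\,e^{-t^2/2}}{1+t\sqrt p}\ \le\ M(p,t)\ \le\ \frac{C\,e^{-t^2/2}}{1+t\sqrt p}.
\]
\end{thm}

Thus $\sup_{t\geq 0} M(p,t)/\Psi(t)$ has order exactly $p^{-1/2}$. The loss disappears altogether at a sharp threshold.

\begin{thm}\label{Thalf}
For each $t>0$, we have $M(p,t)=\Psi(t)$ if $p\ge1/2$, and $M(p,t)>\Psi(t)$ if $p<1/2$. Moreover, for fixed $p\in(0,1)$, the statement
\begin{equation}\label{asdom}
\Pr(Z\ge r)\le\Pr(Y\ge r)+o(1)\qquad(k\to\infty),
\end{equation}
uniformly in $r$ and over all families of $k$ events of probability $p$, holds if and only if $p>1/2$.
\end{thm}

So for $p>1/2$ the domination $Z\preccurlyeq Y$ holds asymptotically with no product structure, no monotonicity and no assumption on the dependence. Theorems \ref{Torder} and \ref{Thalf} concern only the central limit window. We do not know whether $\Pr(Z\ge r)\le C(p)\Pr(Y\ge r)$ holds for all $k$ and $r$.

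\bigskip\noindent\textbf{\emph{Historical Note.}}
The necessity in Theorem \ref{Texact}(a) and the upper bound in (b) are just the argument of \cite{ET,Janson}. The new part of that theorem is the construction, and we know of no earlier matching example. One of its ingredients, a block of identical events, is the familiar example for inequalities under a dependency graph (cf.\ \cite{GY}). When \emph{all} sets up to a given size are independent, factorial moment bounds and Gaussian approximation are well studied \cite{SSS,BGP}. Here no independence is assumed, and the main work in Theorems \ref{Torder} and \ref{Thalf} is to extract some from the mere fact that $Z$ is often large. For this we borrow the sunflower lemma \cite{ER}, the formal cluster expansion (see \cite{SS}), and the Hermite polynomials in position and variance familiar from martingale theory.

\section{Proofs}

Write $b_{n,p}(j)=\binom nj p^j(1-p)^{n-j}$. The examples all come from one lemma. It produces an array of events, and we call a set of entries a \emph{transversal} if no two of them share a row.

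\begin{lemma}\label{Larray}
Let $n,m\ge1$ and $p\in(0,1)$. Suppose $\rho:\{0,\ldots,n\}\to[0,\infty)$ satisfies
\begin{equation}\label{thin}
\sum_h\rho(h)\,b_{h,1/m}(j)\le b_{n,p}(j)\qquad(0\le j\le n).
\end{equation}
Then there is an $n\times m$ array of events, each of probability $p$, such that every transversal is independent and, for each $h$, with probability at least $\rho(h)$ the events that occur form a transversal of size $h$.
\end{lemma}

\begin{proof}
Let $\beta(j)\ge0$ be the right side of \eqref{thin} minus the left. Summing over $j$ gives $\sum\rho(h)+\sum\beta(j)=1$. Choose the set of occurring events as follows.
\begin{itemize}
\item[$\circ$] With probability $\rho(h)$, take $h$ uniformly random rows and, independently in each, one uniformly random entry.
\item[$\circ$] With probability $\beta(j)$, take all the entries of $j$ uniformly random rows.
\end{itemize}
Now fix one entry from each row, and consider the set of rows whose fixed entry occurs. The law of this set is invariant under permutations of $[n]$. Its size is $j$ with probability $\sum_h\rho(h)b_{h,1/m}(j)+\beta(j)=b_{n,p}(j)$. So the $n$ fixed events are independent, each with probability $p$.
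\end{proof}

\begin{proof}[Proof of Theorem \ref{Texact}]
Necessity in (a) follows from \eqref{fact} and Fatou's lemma. For sufficiency we may assume $\xi\le R$ for an integer $R\geq1$, since replacing $\xi$ by $\min(\xi,R)$ does not increase its factorial moments.

Given $\eps\in(0,1)$, take any integers $n\ge R^2/\eps$ and $m\ge2\gl/\eps$. Put $p=\gl/(nm)$ and $\rho(h)=(1-\eps)\Pr(\xi=h)$. For $j>R$ the left side of \eqref{thin} is zero. For $0\le j\le R$ it is at most
\[
(1-\eps)\frac{\E(\xi)_j}{j!\,m^j}\le(1-\eps)\frac{(\gl/m)^j}{j!},
\]
while
\[
b_{n,p}(j)\ge\frac{(\gl/m)^j}{j!}\Big(1-\frac{j^2}{2n}\Big)(1-np)\ge(1-\eps/2)^2\,\frac{(\gl/m)^j}{j!}.
\]
So Lemma \ref{Larray} applies. It gives $nm$ events, with probabilities summing to $\gl$, for which $\Pr(Z=h)\ge(1-\eps)\Pr(\xi=h)$ for all $h$. This proves (a).

For (b), let $\theta=\min_{0\le j\le r}\gl^j/(r)_j$. Consecutive terms here have ratio $\gl/(r-j)$, so the minimum is at $j=r-\lfloor\gl\rfloor$ and equals the product in \eqref{sup}. Markov's inequality and \eqref{fact} give $\Pr(Z\ge r)\le\theta$. For the reverse inequality, apply (a) to the $\xi$ that is $r$ with probability $\theta$ and $0$ otherwise.
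\end{proof}

From now on $p$ is fixed, $\sigma=\sqrt{kpq}$, and $g$ denotes a standard normal independent of everything else. We use the standard facts that, for $x\ge0$, $\Psi(x)\le\frac12e^{-x^2/2}$ and $\Psi(x)$ is within absolute constant factors of $e^{-x^2/2}/(1+x)$.

For the lower bounds on $M$ we put a small fraction of the events in an array with two columns, and let the law of the array depend on the other events.

\begin{lemma}\label{Llower}
Let $p<1/2$, $t\ge0$ and $\eta\in(0,1)$. Put $\kappa=(1-2p)/q$ and $w=1-\eta+\eta\kappa=1-\eta p/q$. Then
\begin{equation}\label{lower}
M(p,t)\ge\Psi(t/\sqrt w)+\frac1{10}\sqrt{\eta\kappa/w}\;e^{-t^2/(2w)}.
\end{equation}
\end{lemma}

\begin{proof}
Let $n=\lfloor\eta k/2\rfloor$ and $\tau^2=2np(1-2p)$. Suppose we want a transversal of size at least $h=2np+u\tau$ to occur in an $n\times2$ array, where $h$ is an integer. We describe two choices of $\rho$ in Lemma \ref{Larray}. The estimates are uniform for bounded $u$.

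The first choice is $\rho=b_{n,2p}$. This gives equality in \eqref{thin}, and succeeds with probability $\Psi(u)+o(1)$.

The second choice, for $0\le h\le n$, is a single mass at $h$ of size
\[
\theta=\min_{0\le j\le h}\frac{b_{n,p}(j)}{b_{h,1/2}(j)}
=\frac{b_{n,2p}(h)}{\max_{0\le l\le h}b_{n-h+l,\gamma}(l)},\qquad\gamma=p/q.
\]
The second expression comes from the identity $b_{n,2p}(h)b_{h,1/2}(j)=b_{n,p}(j)b_{n-j,\gamma}(h-j)$. Now $(1-\gamma)b_{n-h+l,\gamma}(l)$ is the probability that a sum of $n-h+1$ independent geometric variables, each of variance $\gamma/(1-\gamma)^2$, equals $l$. By the local limit theorem, the denominator is at most
\[
(1+o(1))\big(2\pi(n-h)\gamma\big)^{-1/2}=(1+o(1))\sqrt{2q}\big/(\sqrt{2\pi}\,\tau),
\]
and the numerator is $(1+o(1))e^{-u^2/2}/(\sqrt{2\pi}\,\tau)$. So this choice succeeds with probability at least $\theta\ge(1-o(1))e^{-u^2/2}/\sqrt2$.

Take $k-2n$ independent events of probability $p$. If exactly $S$ of them occur, set $h=\lceil kp+t\sigma\rceil-S$. Then generate the array using the second choice if $u\ge0$ and $h\le n$, and the first choice otherwise. Conditionally on the $k-2n$ events, a transversal always has the same product law. Hence these events together with any transversal are independent, and success implies $Z\ge kp+t\sigma$.

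As $k\to\infty$, $u$ converges in law to $\zeta=(t-\sqrt{1-\eta}\,g)/\sqrt{\eta\kappa}$. Therefore
\begin{align*}
M(p,t)&\ge\E[\Psi(\zeta);\zeta<0]+2^{-1/2}\,\E[e^{-\zeta^2/2};\zeta\ge0]\\
&\ge\E\Psi(\zeta)+(2^{-1/2}-1/2)\,\E[e^{-\zeta^2/2};\zeta\ge0].
\end{align*}
Gaussian integration gives $\E\Psi(\zeta)=\Psi(t/\sqrt w)$ and $\E e^{-\zeta^2/2}=\sqrt{\eta\kappa/w}\,e^{-t^2/(2w)}$. Since $t\ge0$, at least half of the latter expectation comes from $\zeta\ge0$. Finally, $(2^{-1/2}-1/2)/2>1/10$.
\end{proof}

\bigskip
The upper bounds share some preparation. Fix $t\in\mathbb R$, and let $r=\lceil kp+t\sigma\rceil$ and $T=\{Z\ge r\}$. Take a sequence of families, with $k\to\infty$, along which $\Pr(T)\to M:=M(p,t)>0$. We pass to subsequences freely and assume $k$ is large. Constants in $O(\cdot)$ may depend on $p$, $t$ and any displayed subscript.

Let $x_i$ be the indicator of $A_i$, and let $Q=\Pr(\,\cdot\mid T)$. Thus $\E_Qf=O(\E f)$ for every $f\ge0$. On $T$, choose by some fixed rule an independent $r$-set $I$ whose events all occur. Put
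\[
a(S)=Q(S\sub I),\qquad a_i=a(\{i\}),\qquad e_i=Q(x_i=1,\ i\notin I).
\]
Any $S$ with $a(S)>0$ is independent. Applying \eqref{JUB} to the events indexed by a set $W\sub[k]$ and integrating the tail gives
\begin{equation}\label{subfam}
\E_Q\big(|I\cap W|-p|W|\big)_+=O(\sqrt{|W|}).
\end{equation}

\begin{claim}\label{Cwaste}
$\sum_i(|a_i-p|+e_i)=O(\sqrt k)$.
\end{claim}

\begin{proof}
By \eqref{subfam} with $W=\{i:a_i>p\}$, we have $\sum(a_i-p)_+=O(\sqrt k)$. Also $\sum(a_i-p)=r-kp=O(\sqrt k)$. So $\sum|a_i-p|=O(\sqrt k)$.

Let $f_i=(Q(A_i)-p)_+$. For any fixed independent set $F$, the sum of $x_i-p$ over $\{i\in F:f_i>0\}$ has mean zero and variance at most $k$. Taking its $Q$-expectation gives $\sum_{i\in F}f_i=O(\sqrt k)$. Averaging this over the possible values $F$ of $I$ gives $\sum a_if_i=O(\sqrt k)$. Hence $p\sum f_i\le\sum a_if_i+\sum|a_i-p|=O(\sqrt k)$. The claim follows, since $e_i\le f_i+|a_i-p|$.
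\end{proof}

Let $U=\{i:|a_i-p|+e_i\le k^{-1/4}\}$. By Claim \ref{Cwaste}, $U$ omits only $O(k^{3/4})$ indices. So \eqref{subfam}, applied to $[k]\sm U$, shows that
\begin{equation}\label{onU}
|I\cap U|\ge p|U|+(t-o(1))\sigma\quad\text{with $Q$-probability }1-o(1).
\end{equation}

Define a decreasing sequence by $\eps_1=p/2$ and $\eps_j=p^{j-1}\eps_{j-1}/2$; in particular $\eps_2=p^2/4$. Call a nonempty $S\sub U$ \emph{light} if $a(S)<\eps_{|S|}$, and \emph{bad} if it is a minimal light set. No singleton is light, and \emph{a subset of $U$ containing no bad set is independent}. For a bad $j$-set $S$, the definition of $U$ gives
\begin{equation}\label{badprob}
Q(x_i=1\text{ for all } i\in S)\le\eps_j+jk^{-1/4}.
\end{equation}

\begin{claim}\label{Cdeg}
For each $j\ge2$, every $i\in U$ lies in $O_j(1)$ bad $j$-sets.
\end{claim}

\begin{proof}
The sunflower lemma \cite{ER} says that among more than $s!(m-1)^s$ sets of size $s$ there are $m$ whose pairwise intersections are all equal. So it is enough to bound $m$ when $K\cup P_1,\ldots,K\cup P_m$ are bad $j$-sets, with $K,P_1,\ldots,P_m$ nonempty and pairwise disjoint.

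By minimality of bad sets, $a(K)$ and all the $a(P_l)$ are at least $\eps_{j-1}$. So some possible value of $I$ contains $n\ge\eps_{j-1}m$ of the $P_l$, say $P_1,\ldots,P_n$. The variables $\prod_{i\in P_l}x_i$, $l\le n$, are then independent, with a common mean $\mu\ge p^{j-1}$. Their average $R$ satisfies $\E_Q|R-\mu|=O(n^{-1/2})$, whence
\[
\E_Q[R;\,K\sub I]\ge\mu\,a(K)-O(n^{-1/2})\ge2\eps_j-O(n^{-1/2}).
\]
By \eqref{badprob}, the left side is at most $\eps_j+jk^{-1/4}$. Thus $n$, and with it $m$, is $O_j(1)$.
\end{proof}

Let $G$ be the graph of bad pairs on $U$. It has bounded degree, and its non-edges are independent pairs. By Chebyshev's inequality, for any weights $w_i=O(1)$,
\begin{equation}\label{lln}
\frac1k\sum_{i\in U}w_i(x_i-p)\to0\quad\text{in probability.}
\end{equation}
Put $y_i=(x_i-p)/\sigma$. For a set $W\sub U$ (depending on $k$), define
\[
N=\sum_{i\in W}y_i,\qquad V=\sum_{i\in W}y_i^2+2\sum_{\{i,j\}\in E(G[W])}y_iy_j.
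\]
Since $y_i^2$ is an affine function of $x_i$ with mean $1/k$ and slope $O(1/k)$, \eqref{lln} shows that the first sum in $V$ is $|W|/k+o(1)$ in probability.

The variable $N$ need not be asymptotically normal. But $V$ acts as its random variance, and topping this variance up to a constant does produce a normal.

\begin{claim}\label{Cnormal}
The variable $V$ is uniformly bounded, and along a subsequence $(N,V,\mathbf 1_T)$ converges in law to some $(N_*,V_*,\mathbf 1_{T_*})$. If $v\ge0$ is a constant with $V_*\le v$ a.s., then $N_*+\sqrt{v-V_*}\,g$ is normal with mean $0$ and variance $v$.
\end{claim}

\begin{proof}
Let
\[
\Xi(z)=\sum_Sz^{|S|}\prod_{i\in S}y_i,
\]
the sum running over all $S\sub W$ that contain no bad set. Each such $S$ is independent, so $\E[z^n]\Xi=0$ for every $n\ge1$, where $[z^n]$ extracts a coefficient.

Expand $\log\Xi=\sum_{j\ge1}c_jz^j$ formally, treating the $y_i$ as indeterminates. Then $c_j$ is a homogeneous polynomial of degree $j$, and direct calculation gives $c_1=N$ and $c_2=-V/2$.

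Consider a monomial of degree $j$ whose set of variables is indexed by $S$. Its coefficient in $c_j$ is unchanged if we set $y_i=0$ for $i\notin S$. So this coefficient depends only on the monomial and the bad subsets of $S$, and is $O_j(1)$. It vanishes if $S$ splits into two nonempty parts with no bad subset of $S$ meeting both, because the restricted $\Xi$ then factors. By Claim \ref{Cdeg}, only $O_j(k)$ sets $S$ of size at most $j$ have no such splitting. Since $|y_i|\le1/\sigma$, we conclude that, at every point of the probability space,
\[
c_j=O_j(k^{1-j/2}).
\]
In particular $V=O(1)$, and $c_j=O_j(k^{-1/2})$ for $j\ge3$.

Let $H_n(x,v)=n!\,[z^n]\exp(zx-z^2v/2)$, which is monic of degree $n$ in $x$. Exponentiating the expansion gives
\[
n!\,[z^n]\Xi=H_n(N,V)+O_n\big(k^{-1/2}(1+|N|^{n-1})\big).
\]
Take expectations. For even $n$ we get $\E N^n=O_n(1+\E|N|^{n-1})$, and hence $\E N^n=O_n(1)$ by H\"older's inequality. This gives tightness and uniform integrability. So a subsequential limit exists, and it satisfies $\E H_n(N_*,V_*)=0$ for all $n\ge1$.

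The generating function shows that $\E H_n(x+\sqrt{v-v'}\,g,\,v)=H_n(x,v')$ for all real $x$ and $v'\le v$. Therefore
\[
\E H_n\big(N_*+\sqrt{v-V_*}\,g,\,v\big)=0=\E H_n(\sqrt v\,g,\,v)\qquad(n\ge1).
\]
By induction on $n$, the two variables have the same moments, and a normal law is determined by its moments.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Torder}]
We begin with the lower bound. For $p>1/4$ it follows from $M(p,t)\ge\Psi(t)$. For $p\le1/4$, use Lemma \ref{Llower} with $\eta=1/(2+t^2p)$. Here $\kappa\ge2/3$ and $1\le1/w\le1+2\eta p$. So the last term of \eqref{lower} is at least $\frac1{10}\sqrt{2\eta/3}\,e^{-t^2/2-1}$, which suffices.

For the upper bound we may assume $t\ge1$. Apply Claim \ref{Cnormal} with $W=U$. Then $\Pr(T_*)=M$, and by \eqref{onU}, $N_*\ge t$ a.s.\ on $T_*$. We may assume $2|E(G)|/k$ tends to a limit $d\geq0$.

Let $B$ be the number of edges of $G$ whose two events both occur. By \eqref{lln}, $\sum_{i\in U}\deg_G(i)x_i=(pd+o(1))k$ in probability. Expanding the products $y_iy_j$ then gives
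\[
V=1+\frac{2B/k-p^2d}{pq}+o(1)\quad\text{in probability.}
\]
Now $0\le2B\le\sum_{i\in U}\deg_G(i)x_i$, and \eqref{badprob} gives $\E_Q[2B/k]\le p^2d/4+o(1)$. Hence
\[
1-\frac{pd}q\le V_*\le1+d\ \text{ a.s.},\qquad\E[V_*\mid T_*]\le1-\frac{3pd}{4q}.
\]
If $d=0$, then $N_*$ is standard normal, so $M\le\Psi(t)$ and we are done.

Otherwise put $v=1+d$, $\delta=pd/2$ and $s=\sqrt{d+\delta}$. Markov's inequality, applied to $V_*-1+pd/q$, shows that $V_*\le1-\delta$ with probability at least $1/2$ given $T_*$. So with probability at least $M/2$ we have both $N_*\ge t$ and $v-V_*\ge s^2$. By Claim \ref{Cnormal},
\begin{equation}\label{key}
\Psi(u/\sqrt v)\ge\frac M2\,\Psi\big((u-t)/s\big)\qquad\text{for all }u\ge t.
\end{equation}

If $\delta\ge1$, then $s\ge\sqrt v$, and letting $u\to\infty$ in \eqref{key} contradicts $M>0$. So $\delta<1$. Take $u=tv/(1-\delta)$. The two arguments of $\Psi$ in \eqref{key} become
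\[
\alpha=\frac{t\sqrt v}{1-\delta}\qquad\text{and}\qquad\beta=\frac{ts}{1-\delta},
\]
and $\alpha^2-\beta^2=t^2/(1-\delta)\ge t^2+pdt^2/2$. Thus, for an absolute constant $C_1$,
\[
M\le C_1\,\frac{1+\beta}{1+\alpha}\,e^{-t^2/2}\,e^{-pdt^2/4}.
\]
The fraction is at most $1$, and also at most $1/\alpha+\beta/\alpha\le1/t+\sqrt{2d}$. Since $\sqrt{2d}\,e^{-pdt^2/4}\le2/(t\sqrt p)$ for every $d$, we obtain
\[
M\le C_1e^{-t^2/2}\min\{1,\ 3/(t\sqrt p)\},
\]
as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thalf}]
Suppose first that $p<1/2$ and $t>0$, and let $\eta\to0$ in \eqref{lower}. The first term is $\Psi(t)-O(\eta)$, while the second has order $\sqrt\eta$. So $M(p,t)>\Psi(t)$, and by the central limit theorem for $Y$, \eqref{asdom} fails. It also fails for $p=1/2$: if the family consists of $k/2$ independent events and their complements, then $Z=k/2$ always.

Now let $p\ge1/2$, and return to the sequence of families above. Let $\M$ be a maximal matching in $G$, let $U_0$ be its vertex set, and put $W=U\sm U_0$.

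Some possible value of $I$ contains $n\ge\sum_{S\in\M}a(S)$ edges of $\M$. If $n\geq1$, let $R$ be the fraction of these $n$ edges whose two events both occur. Independence gives $\E_QR\ge p^2-O(n^{-1/2})$, while \eqref{badprob} gives $\E_QR\le p^2/4+o(1)$. So $n=O(1)$. It follows that
\begin{equation}\label{match}
|I\cap U_0|\le|U_0|/2+D,\qquad\text{where }D=|\{S\in\M:S\sub I\}|\text{ and }\E_QD=O(1).
\end{equation}
Since $p\ge1/2$, \eqref{onU} and \eqref{match} give $|I\cap W|\ge p|W|+(t-o(1))\sigma$ with $Q$-probability $1-o(1)$.

Apply Claim \ref{Cnormal} to this $W$. We have just shown that $N_*\ge t$ a.s.\ on $T_*$. By maximality of $\M$, the graph $G[W]$ has no edges, so $V_*$ is the constant $v=\lim|W|/k\in[0,1]$. Hence $N_*$ is normal with variance $v$, and
\[
M\le\Pr(\sqrt v\,g\ge t).
\]
For $t>0$ this is at most $\Psi(t)$, which proves the first assertion.

Finally, suppose $p>1/2$. Taking expectations in \eqref{match} gives $(p-k^{-1/4})|U_0|\le|U_0|/2+O(1)$, so $|U_0|=O(1)$ and $v=1$. Thus $M(p,t)=\Psi(t)$ for every real $t$. Apply this, and the central limit theorem for $Y$, at finitely many values of $t$ for which the numbers $\Psi(t)$ divide $[0,1]$ into short intervals. Both tails are monotone in $r$, so \eqref{asdom} follows.
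\end{proof}

\end{document}
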